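# One Sparse Graph Preserves Laplacian Regularization for Every Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph-based learning algorithms are often run on a sparse approximation of a dense similarity graph. We prove that one approximation of nearly linear size serves all learning problems on the graph at once. For every connected graph on $n$ vertices and every test distribution $\pi$, there is a reweighted subgraph with $O(n\epsilon^{-2}\log^4 n\,\log^2(2\chi))$ edges on which Laplacian regularization returns the same hypothesis up to $\epsilon$ in $L^2(\pi)$. Here $\chi$ is the trace of the Laplacian divided by its spectral gap. The guarantee holds simultaneously for all training sets, all bounded labels and all regularization parameters. In particular, one sparse graph preserves the hitting distributions of a random walk from a given vertex on all $2^n-1$ target sets. The size is optimal up to the logarithmic factors, and spectral sparsifiers do not have this property. The proof rests on a new inequality for the currents that enter the local minima of a function on a graph.

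## 1 Introduction

A similarity kernel on $n$ points defines a weighted graph with up to $n^2$ edges. Laplacian regularization (Belkin *et al.*, 2004) and label propagation (Zhu *et al.*, 2003) use this graph to extend labels from a training set to the other points. For large $n$ the graph is replaced by a sparse one, which is then reused as labels arrive and parameters are tuned. In active learning and self-training, the training data even depend on the sparse graph. How many edges are needed if the hypothesis is to be accurate whatever training data are supplied?

Cortes *et al.* (2010) proposed judging a kernel approximation by its effect on the hypothesis. Their bound for graph regularization holds for all training sets of a given size. It is proportional to the spectral norm of the change in the Laplacian, and it requires strong regularization relative to the inverse spectral gap. Later work used spectral sparsifiers, which preserve the Laplacian quadratic form with $O(n/\epsilon^2)$ edges (Spielman and Srivastava, 2011; Batson *et al.*, 2012). These suffice for smoothing, where every vertex is labeled (Sadhanala *et al.*, 2016). For general training sets, the resulting bounds still depend polynomially on the gap and the regularization parameter (Calandriello *et al.*, 2016, 2018). Singular value sparsifiers also preserve the powers of the random walk matrix (Ahmadinejad *et al.*, 2023; Anand, 2026), but their guarantee does not concern walks stopped at a training set. Bounds for small relative errors in the weights (Guha, 2026) do not allow edges to be deleted.

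Spectral accuracy is in fact insufficient. Join two cliques by a perfect matching, and suppose that a sparsifier keeps at most half of the matching. Label one clique, with $+1$ at the ends of the retained matching edges and $-1$ elsewhere. Label propagation on the sparsifier predicts $+1$ on the whole of the other clique, while the true predictions there have mean at most zero. All edges of this graph have effective resistance $\Theta(1/n)$, so sampling by effective resistance fails unless it keeps $\Omega(n^2)$ edges.

We show that a different choice of edges always succeeds. For polynomially bounded weight ratios, $\widetilde O(n/\epsilon^2)$ edges keep the root mean square change in the hypothesis below $\epsilon$ for every training set, labeling and regularization parameter (Theorem 2). We know of no earlier subquadratic bound for this guarantee, even for constant $\epsilon$ and a single test vertex.

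The main difficulty is that each training set makes some edges indispensable, as in the example, and there are exponentially many training sets. Theorem 1 controls all of them with one system of edge scores of total mass $O(n\log n)$. Its proof adapts the contact-set method of Alexandrov, Bakelman and Pucci (see Cabré, 2008), using the prescribed cell masses of Aurenhammer *et al.* (1998) and a regularized form of Lewis weights (Lewis, 1978). We also use the divisible sandpile (Levine and Peres, 2009) and repeated random halving (Talagrand, 1990; Cohen and Peng, 2015).

Section 2 gives a stability bound for arbitrary approximations of the graph. Section 3 constructs a sparse graph for which this bound is small. Section 4 proves lower bounds.

## 2 Stability Analysis

Let $G=(V,E,w)$ be a connected undirected graph with $n\ge2$ vertices, positive edge weights and Laplacian $\mathbf L$. Let $\lambda_2$ be the second smallest eigenvalue of $\mathbf L$, and set
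$$\chi=\operatorname{tr}(\mathbf L)/\lambda_2,\qquad J=\lceil\log_2(2\chi)\rceil .$$
If the ratios of the weights are polynomial in $n$, then $J=O(\log n)$. For an edge $e=ab$, oriented arbitrarily, we write $\nabla_e f=f_a-f_b$. The energy of $f$ is $\mathcal E(f)=f^\top\mathbf Lf=\sum_e w_e(\nabla_ef)^2$. Products, minima and inequalities of vectors are entrywise. We fix a probability distribution $\pi$ on $V$ and write $\|f\|_\pi^2=\sum_a\pi_af_a^2$.

### 2.1 Laplacian regularization

A *task* consists of labels $y\in[-1,1]^V$ and a nonzero vector $c\ge0$, whose support is the training set $S$. With $\mathbf C=\operatorname{diag}(c)$, the hypothesis is
$$h=\operatorname*{argmin}_f\ \mathcal E(f)+\sum_ac_a(f_a-y_a)^2=(\mathbf L+\mathbf C)^{-1}\mathbf Cy. \tag{1}$$
The usual choice is $c_a=C_0/|S|$ on $S$. The matrix $(\mathbf L+\mathbf C)^{-1}$ has nonnegative entries and maps $c$ to $\mathbf 1$, so $|h|\le1$.

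Letting $c\to\infty$ on $S$ gives label propagation with *hard labels*. In this limit, $h_v$ is the expected label at the first vertex of $S$ visited by the random walk from $v$. Our upper bounds are uniform in $c$, so they include this case. Corollary 2 treats the additional constraint $\mathbf 1^\top h=0$ of Belkin *et al.* (2004).

### 2.2 Two measures of approximation

A *source* is a vector $s=\pi\phi$ with $\phi\ge0$ and $\|\phi\|_\pi\le1$. Every source satisfies $\sum_as_a\le1$. A function $g$ is *admissible* if $g\ge0$ and $\mathbf Lg\le s$ for some source $s$. For $t>0$, the part of $g$ between the heights $t$ and $2t$ is
$$g^{[t]}=\min\{(g-t)_+,\,t\}.$$

**Lemma 1.** *If $g$ is admissible and $t>0$, then $(g-t)_+$ is admissible, $\mathcal E(\min\{g,t\})\le t$, and $\mathcal E(g^{[t]})\le t$.*

*Proof.* Where $g>t$ we have $\mathbf L(g-t)_+\le\mathbf Lg\le s$, and elsewhere $\mathbf L(g-t)_+\le0$. The function $f=\min\{g,t\}$ satisfies $(\nabla_ef)^2\le\nabla_ef\,\nabla_eg$, so $\mathcal E(f)\le f^\top\mathbf Lg\le f^\top s\le t$. Applying this to $(g-t)_+$ gives the last claim. □

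Let $G'$ be another weighted graph on $V$, with weights $w'$, Laplacian $\mathbf L'$ and energy $\mathcal E'$. Put $\mathbf\Delta=\mathbf L'-\mathbf L$, and let $\mathbf L^{+/2}$ be the square root of the pseudo-inverse $\mathbf L^+$. Define
$$\alpha=\|\mathbf L^{+/2}\mathbf\Delta\mathbf L^{+/2}\|_2,\qquad 
\beta=\sup_{g\text{ admissible},\ t>0}\ \sum_{b:\,g_b\le t/2}\big|(\mathbf\Delta g^{[t]})_b\big|. \tag{2}$$
The first quantity is the usual spectral error. It gives $|f_1^\top\mathbf\Delta f_2|\le\alpha\sqrt{\mathcal E(f_1)\mathcal E(f_2)}$. The second measures, vertex by vertex, the change in the current arriving along edges on which $g$ drops sharply.

### 2.3 Stability bound

**Proposition 1.** *Let $G'$ be connected. For every task, the hypotheses $h$ on $G$ and $h'$ on $G'$ satisfy*
$$\|h'-h\|_\pi\le16J(\alpha+\beta).$$

*Proof.* Put $\delta=J(\alpha+\beta)$. Since $|h'-h|\le2$, we may assume $\delta\le1/8$. In particular, $\frac12\mathcal E\le\mathcal E'\le\frac32\mathcal E$.

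Fix a source $s$. Let $\tilde g=(\mathbf L+\mathbf C)^{-1}s\ge0$, $\nu=\mathbf C\tilde g$ and $g=\tilde g-\min\tilde g$. Then
$$\mathbf Lg=s-\nu,\qquad 0\le cg\le\nu,\qquad \sum_a\nu_a=\sum_as_a\le1.$$
Thus $g$ is admissible. Since $\|s-\nu\|_2\le\sqrt2$ and $\min g=0$, we have $\max g\le2/\lambda_2$. The identity $(\mathbf L+\mathbf C)(h'-h)=-\mathbf\Delta h'$, together with $\mathbf\Delta\mathbf 1=0$, gives
$$s^\top(h'-h)=-g^\top\mathbf\Delta h'. \tag{3}$$

Define $W(f)=\sum_ag_a\sum_bw'_{ab}(f_a-f_b)^2$. We claim that whenever $|f|\le1$,
$$|g^\top\mathbf\Delta f|\le J\big(\beta+4\alpha+2\alpha\sqrt{W(f)}\big). \tag{4}$$
With $t_k=2^k/\operatorname{tr}\mathbf L$, we have $g=\min\{g,t_0\}+\sum_{k=0}^{J-1}g^{[t_k]}$. As $\mathcal E(f)\le2\operatorname{tr}\mathbf L$, Lemma 1 shows that the first term contributes at most $\sqrt2\alpha$.

For $t=t_k$, let $\eta=\min\{2g/t,1\}$ and split $f=(1-\eta)f+\eta f$. The first part is bounded by one and vanishes where $g\ge t/2$. Its pairing with $\mathbf\Delta g^{[t]}$ is therefore at most $\beta$ in absolute value. For the second part we use $\nabla_e(\eta f)=\eta_a\nabla_ef+f_b\nabla_e\eta$. Since $\eta^2\le2g/t$ and $\mathcal E'(\eta)\le\frac32\mathcal E(\eta)\le3/t$,
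$$\sqrt{\mathcal E(\eta f)}\le\sqrt{2\mathcal E'(\eta f)}\le\big(2\sqrt{W(f)}+\sqrt6\big)/\sqrt t .$$
Its pairing with $\mathbf\Delta g^{[t]}$ is thus at most $\alpha(2\sqrt{W(f)}+\sqrt6)$. Summing over $k$ proves (4), because $\sqrt2+\sqrt6<4$.

It remains to bound $W=W(h')$. We have $\sum_bw'_{ab}(f_a-f_b)^2=2f_a(\mathbf L'f)_a-(\mathbf L'f^2)_a$ and $\mathbf L'h'=\mathbf C(y-h')$. Hence
$$W=2\sum_ag_ac_ah'_a(y_a-h'_a)+(\nu-s)^\top h'^2-g^\top\mathbf\Delta h'^2 .$$
The first term is at most $1/2$ and the second is at most $1$. Since $W(h'^2)\le4W$, inequality (4) bounds the third by $4\delta(1+\sqrt W)$. Thus $W\le2+\sqrt W/2$, and so $\sqrt W\le2$.

Now (3) and (4) give $|s^\top(h'-h)|\le8\delta$ for every source. Taking $\phi$ proportional to the positive part and then to the negative part of $h'-h$ shows that each has norm at most $8\delta$. □

## 3 Application to Edge Sampling

Effective resistances identify the edges that matter for $\alpha$. We now construct scores that identify those that matter for $\beta$. The standard inequalities (F1)–(F3) and Lemma 2 are stated in the Appendix.

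### 3.1 Currents into local minima

For a vertex $b$, let
$$\mathbf D_b\psi=\big(w_{ab}(\psi_a-\psi_b)\big)_{a\sim b}$$
be the vector of currents entering $b$ from its neighbors. Note that $\mathbf 1^\top\mathbf D_b\psi=-(\mathbf L\psi)_b$.

**Theorem 1.** *Let $\mu\in(0,\infty)^V$ and $|\mu|=\sum_b\mu_b$. There are positive semidefinite matrices $\mathbf M_b$, indexed by the neighbors of $b$, with nonnegative entries and positive diagonals, such that*
$$\sum_b(\mathbf D_b\psi)^\top\mathbf M_b(\mathbf D_b\psi)\le\sum_b\frac{(\mathbf L\psi)_b^2}{\mu_b}\qquad\text{for all }\psi\in\mathbb R^V, \tag{5}$$
*and such that the scores $q_{ab}=1/(\mathbf M_b)_{aa}$ have sum at most $121\,|\mu|\ln n$. In particular, for all $\psi\ge0$,*
$$\sum_{b:\,\psi_b=0}\ \sum_{a\sim b}\frac{w_{ab}^2\psi_a^2}{q_{ab}}\le\sum_b\frac{(\mathbf L\psi)_b^2}{\mu_b}. \tag{6}$$

*Proof.* If $\psi\ge0$ and $\psi_b=0$, then $\mathbf D_b\psi\ge0$. So (6) follows from (5) by discarding nonnegative terms.

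We first prove an averaged form of (5). Let $\mathcal S$ be the set of positive semidefinite matrices $\mathbf\Sigma$ with $\mathbf\Sigma\mathbf 1=0$ and $\sum_b(\mathbf L\mathbf\Sigma\mathbf L)_{bb}/\mu_b=1$. This set is convex and compact. Fix $\mathbf\Sigma\in\mathcal S$ of rank $n-1$, and let $\Psi$ be a centered Gaussian vector with covariance $\mathbf\Sigma$. Put $\ell_b=(\mathbb E(\mathbf L\Psi)_b^2)^{1/2}$. By the Cauchy–Schwarz inequality, $\sum_b\ell_b\le\sqrt{|\mu|}$.

*Step 1: making every vertex a minimum.* Consider the convex function
$$u\longmapsto\frac1n\sum_bu_b-\mathbb E\min_b(\Psi_b+u_b).$$
It is invariant under adding constants to $u$, and it is at least $\frac1n\sum_bu_b-\min_bu_b$. It therefore has a minimizer $u$. Ties have probability zero, so the function is differentiable. Its gradient vanishes at $u$, which means that each event
$$\mathcal A_b=\{\Psi+u\text{ attains its minimum at }b\}$$
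has probability $1/n$.

On $\mathcal A_b$ the vector $\mathbf D_b(\Psi+u)$ is nonnegative, so its $\ell_1$ norm is $-(\mathbf L\Psi)_b-(\mathbf Lu)_b$. Lemma 2 gives
$$r_b:=\mathbb E\big[\|\mathbf D_b(\Psi+u)\|_1\,\big|\,\mathcal A_b\big]\le\ell_b\sqrt{2\ln n}-(\mathbf Lu)_b .$$
Each $r_b$ is positive, again because ties have probability zero. The entries of $\mathbf Lu$ sum to zero, and therefore
$$\sum_br_b\le\sqrt{2|\mu|\ln n}. \tag{7}$$

*Step 2: the matrix at one vertex.* Fix $b$. Put $\mathbf\Gamma=\mathbf D_b\mathbf\Sigma\mathbf D_b^\top$ and $\lambda=(r_b/\ln n)^2$. For a positive vector $p$ indexed by the neighbors of $b$, let
$$\mathbf P=\operatorname{diag}(p),\qquad \mathbf T=\lambda^{-1}\mathbf P^{-1/2}\mathbf\Gamma\mathbf P^{-1/2},\qquad\mathbf\Pi=\mathbf T(\mathbf I+\mathbf T)^{-1}.$$
Choose $p$ to minimize $\sum_ap_a+\ln\det(\mathbf I+\mathbf T)$. A minimizer exists, since $\Gamma_{aa}>0$ and the determinant is at least $1+\Gamma_{aa}/(\lambda p_a)$ for each $a$. The derivative in $p_a$ is $1-\Pi_{aa}/p_a$, so $\Pi_{aa}=p_a$. Define
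$$\mathbf N_b=\mathbf P^{-1/2}(\mathbf I-\mathbf\Pi)\mathbf P^{-1/2}+\mathbf 1\mathbf 1^\top .$$
This matrix is positive semidefinite and has diagonal entries $1/p_a$. Its other entries are $1-\Pi_{aa'}/\sqrt{\Pi_{aa}\Pi_{a'a'}}$, which are nonnegative because $\mathbf\Pi\succeq0$. Write $k_b=\sum_ap_a=\operatorname{tr}\mathbf\Pi$. Since $(\mathbf I-\mathbf\Pi)\mathbf T=\mathbf\Pi$,
$$\omega_b^2:=\operatorname{tr}(\mathbf N_b\mathbf\Gamma)=\lambda k_b+\ell_b^2. \tag{8}$$

*Step 3: bounding $k_b$.* From $\mathbf T\succeq\mathbf\Pi$ we get $\mathbf\Gamma\succeq\lambda\mathbf P^{1/2}\mathbf\Pi\mathbf P^{1/2}$. After enlarging the probability space, we can thus write
$$\mathbf D_b\Psi=Z_1+Z_2,\qquad Z_1=\sqrt\lambda\,\mathbf P^{1/2}\mathbf\Pi^{1/2}\gamma,$$
where $\gamma$ is a standard Gaussian vector independent of $Z_2$.

Let $X=\|\mathbf D_b(\Psi+u)\|_1$. Coordinate $a$ of $Z_1$ has standard deviation $\sqrt\lambda\,p_a$. By symmetry and convexity,
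$$\mathbb E[X\mid Z_2]\ge\mathbb E\|Z_1\|_1\ge0.79\sqrt\lambda\,k_b .$$
Given $Z_2$, the variable $X$ is a $\sqrt{\lambda k_b}$-Lipschitz function of $\gamma$, because $\|\mathbf P^{1/2}x\|_1\le\sqrt{k_b}\|x\|_2$ and $\mathbf\Pi\preceq\mathbf I$. By (F1), the variable $0.79\sqrt\lambda k_b-X$ satisfies the hypothesis of Lemma 2 with $v=\lambda k_b$. Conditioning on $\mathcal A_b$ yields
$$0.79\sqrt\lambda\,k_b-r_b\le\sqrt{2\lambda k_b\ln n}.$$
With $x=k_b/\ln n$, this reads $0.79x-1\le\sqrt{2x}$. Hence $k_b\le6\ln n$.

*Step 4: summing over vertices.* By (8), $\omega_b\le r_b\sqrt{6/\ln n}+\ell_b$. Then (7) gives
$$\omega:=\sum_b\omega_b\le(\sqrt{12}+1)\sqrt{|\mu|}\le\sqrt{20|\mu|}.$$
The matrices $\mathbf M_b=\mathbf N_b/(\omega\,\omega_b)$ satisfy
$$F(\mathbf M,\mathbf\Sigma):=\sum_b\operatorname{tr}(\mathbf M_b\mathbf D_b\mathbf\Sigma\mathbf D_b^\top)=1,\qquad
\sum_b\sum_{a\sim b}\frac1{(\mathbf M_b)_{aa}}=\omega\sum_b\omega_bk_b\le120|\mu|\ln n .$$

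*Step 5: removing the dependence on $\mathbf\Sigma$.* Let $\mathcal M$ be the set of families $(\mathbf M_b)$ of positive semidefinite, entrywise nonnegative matrices whose reciprocal diagonal entries sum to at most $120|\mu|\ln n$. This set is convex. We have shown that $\inf_{\mathbf M\in\mathcal M}F(\mathbf M,\mathbf\Sigma)\le1$ when $\mathbf\Sigma$ has rank $n-1$. The same holds throughout $\mathcal S$: mix $\mathbf\Sigma$ with an arbitrarily small multiple of an element of rank $n-1$, and use $F\ge0$.

The function $F$ is bilinear and $\mathcal S$ is compact. The minimax theorem (Sion, 1958) therefore gives $\inf_{\mathcal M}\max_{\mathcal S}F\le1$. Choose $\mathbf M\in\mathcal M$ with $\max_{\mathcal S}F\le121/120$ and divide it by $121/120$. Taking $\mathbf\Sigma$ of rank one gives (5). □

The best scores solve a semidefinite program of polynomial size. It minimizes $\sum q_{ab}$ subject to (5), the two positivity conditions on $\mathbf M_b$, and $q_{ab}(\mathbf M_b)_{aa}\ge1$. The feasible $\mathbf M_b$ are bounded, since each $\mathbf D_b$ is surjective. A small multiple of $\mathbf I+\mathbf 1\mathbf 1^\top$ is strictly feasible when (5) is restricted to $\mathbf 1^\perp$. For rational data these bounds have polynomial bit length, so the ellipsoid method finds a solution within a factor two of optimal in polynomial time.

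From now on $\mu=\mathbf 1+n\pi$, and $q$ denotes scores that satisfy (6) and have sum at most $500\,n\ln n$. Every source satisfies $\sum_bs_b^2/\mu_b\le1/n$.

### 3.2 Currents of admissible functions

Inequality (6) involves a Euclidean norm of $\mathbf L\psi$, whereas admissibility controls the negative part of $\mathbf L\psi$ only in $\ell_1$. We pass from one to the other by spreading out the negative part, as in the divisible sandpile.

**Proposition 2.** *The zero set of any admissible function $\zeta$ can be partitioned into sets $B_j$, $0\le j\le\lfloor\log_2n\rfloor$, such that*
$$|B_j|\le2^{j+1}\qquad\text{and}\qquad\sum_{b\in B_j}\sum_{a\sim b}\frac{w_{ab}^2\zeta_a^2}{q_{ab}}\le2^{1-j}.$$

*Proof.* Let $\mathbf L\zeta\le s$. For $j\ge1$, let $\psi^j$ minimize $\frac12\mathcal E(\psi)+2^{-j}\sum_a\psi_a$ subject to $\psi\ge\zeta$. The optimality conditions give $\mathbf L\psi^j\ge-2^{-j}$, with equality on $\Omega_j=\{\psi^j>\zeta\}$. Outside $\Omega_j$ the function $\psi^j-\zeta$ attains its minimum, so $\mathbf L\psi^j\le\mathbf L\zeta$ there. Thus
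$$-2^{-j}\le\mathbf L\psi^j\le s .$$
The same bounds hold for $\psi^0=\zeta$, since the entries of $\mathbf L\zeta$ sum to zero.

The positive and negative parts of $\mathbf L\psi^j$ have equal mass, which is at most one. For $2^j\le n$ it follows that
$$|\Omega_j|\le2^j,\qquad\sum_b(\mathbf L\psi^j)_b^2/\mu_b\le2^{-j}+1/n\le2^{1-j}.$$

Place each zero $b$ of $\zeta$ in $B_j$, where $j\le\lfloor\log_2n\rfloor$ is the largest index with $\psi^j_b=0$. For the last index we have $|B_j|\le n\le2^{j+1}$. For the others, $B_j\subseteq\Omega_{j+1}$. Finally, apply (6) to $\psi^j$ and use $0\le\zeta\le\psi^j$. □

### 3.3 Random halving

Let $N=|E|$. For an edge $e=ab$, let $d_e$ be the vector with $d_e^\top f=\nabla_ef$, and let $R_e=d_e^\top\mathbf L^+d_e$ be its effective resistance. Assign to $e$ the combined score $w_eR_e+q_{ab}+q_{ba}$. Let $H$ consist of the $\lceil N/2\rceil$ edges with the smallest combined scores. Since $\sum_ew_eR_e=n-1$, each of these scores is at most
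$$\rho=2(n+500\,n\ln n)/N .$$

Draw independent uniform signs $\xi_e$ for $e\in H$. If fewer than half are negative, reverse them all. Form $G'$ by replacing $w_e$ with $(1+\xi_e)w_e$ on $H$. This deletes at least $N/4$ edges.

**Proposition 3.** *Let $\Lambda=\ln(2n+1)$. With probability at least $1-1/n^2$,*
$$\alpha\le\sqrt{6\rho\Lambda}\qquad\text{and}\qquad\beta\le12(1+\log_2n)\sqrt{\rho\Lambda}.$$

*Proof.* Reversing all signs changes neither $\alpha$ nor $\beta$, so we may treat the signs as independent. The matrices $\mathbf A_e=w_e\mathbf L^{+/2}d_ed_e^\top\mathbf L^{+/2}$ satisfy $\mathbf A_e^2=w_eR_e\mathbf A_e$ and $\sum_e\mathbf A_e\preceq\mathbf I$. Hence $\sum_{e\in H}\mathbf A_e^2\preceq\rho\mathbf I$. By (F2), the bound on $\alpha$ fails with probability at most $(2n+1)^{-2}$.

For $\beta$, fix $j\le\lfloor\log_2n\rfloor$ and a vector $\sigma\in\{-1,0,1\}^V$ with at most $2^{j+1}$ nonzero entries. Let $\mathcal K_{j,\sigma}$ be the set of vectors $x\in\mathbb R^H$ with $\|x\|_2^2\le2^{1-j}\rho$ that can be written as
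$$x_e=(\sigma_a+\sigma_b)\,w_e\,\nabla_e\psi\,\nabla_e\eta\quad(e=ab),\qquad\text{where }\ \mathcal E(\psi)\mathcal E(\eta)\le2. \tag{9}$$
This set does not depend on $\xi$. Put $Y_{j,\sigma}=\sup_{x\in\mathcal K_{j,\sigma}}\xi^\top x$. By (9) and (F2),
$$\mathbb EY_{j,\sigma}\le\sqrt2\ \mathbb E\Big\|\sum_{e=ab\in H}\xi_e(\sigma_a+\sigma_b)\mathbf A_e\Big\|_2\le4\sqrt{\rho\Lambda}.$$
The bound on $\|x\|_2$ and (F3) then give
$$\Pr\big[Y_{j,\sigma}>12\sqrt{\rho\Lambda}\big]\le(2n+1)^{-2^{j+2}} .$$
There are at most $(2n+1)^{2^{j+1}}$ choices of $\sigma$. Except with probability $2(2n+1)^{-2}$, all the variables $Y_{j,\sigma}$ are therefore at most $12\sqrt{\rho\Lambda}$. Assume this event.

Let $g$ be admissible and $t>0$. Set
$$\psi=g^{[t]},\qquad\zeta=(g-t/2)_+,\qquad\eta=\min\{2\zeta/t,1\}.$$
By Lemma 1, $\zeta$ is admissible, $\mathcal E(\psi)\le t$ and $\mathcal E(\eta)\le2/t$. Moreover, $\psi\le\zeta$ and $\psi\eta=\psi$. Partition the zero set $\{g\le t/2\}$ of $\zeta$ as in Proposition 2. Both $\psi$ and $\eta$ vanish on this set.

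Fix $j$. Let $\sigma_b=-\operatorname{sign}(\mathbf\Delta\psi)_b$ for $b\in B_j$ and $\sigma_b=0$ otherwise, and define $x$ by (9). If $e$ does not meet $B_j$, then $x_e=0$. If $e=ab$ with $b\in B_j$, then $\nabla_e\psi\nabla_e\eta=\psi_a$ and $\sigma_a\psi_a=0$, so $x_e=\sigma_bw_e\psi_a$. Consequently,
$$\xi^\top x=\sum_{b\in B_j}|(\mathbf\Delta\psi)_b|,\qquad\|x\|_2^2\le\rho\sum_{b\in B_j}\sum_{a\sim b}\frac{w_{ab}^2\zeta_a^2}{q_{ab}}\le2^{1-j}\rho .$$
Thus $x\in\mathcal K_{j,\sigma}$, and $\xi^\top x\le12\sqrt{\rho\Lambda}$. Summing over $j$ bounds $\beta$. The total failure probability is at most $3(2n+1)^{-2}\le1/n^2$. □

### 3.4 Guarantee for all tasks

**Theorem 2.** *Let $G$ be a connected weighted graph, $\pi$ a distribution on its vertices, and $0<\epsilon\le1/2$. There is a connected reweighted subgraph $G'$ with*
$$O\big(n\,\epsilon^{-2}\log^4n\,\log^2(2\chi)\big)$$
*edges such that $(1-\epsilon)\mathbf L\preceq\mathbf L'\preceq(1+\epsilon)\mathbf L$ and*
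$$\sup_{c,\,y}\ \|h'-h\|_\pi\le\epsilon .$$
*For rational input, a randomized polynomial-time algorithm finds such a graph with probability at least $1-1/n$.*

*Proof.* Let $N_0=Kn\epsilon^{-2}J^2\ln^4n$, where $K$ is a large absolute constant. Repeat the halving step, computing the scores on the current graph, as long as more than $N_0$ edges remain. Declare failure if the graph becomes disconnected. Each round removes at least $N_0/4\ge n$ edges, so there are at most $n$ rounds. With probability at least $1-1/n$, the conclusion of Proposition 3 holds in all of them.

A round that starts with $N_i$ edges then has
$$\alpha_i+\beta_i=O\big(\sqrt{n/N_i}\,\ln^2n\big).$$
The numbers $N_i>N_0$ decrease geometrically. For $K$ large enough, it follows that $\sum_i(\alpha_i+\beta_i)\le\epsilon/(48J)$.

Multiplying the factors $1\pm\alpha_i$ shows that every intermediate Laplacian lies between $(1-\epsilon)\mathbf L$ and $(1+\epsilon)\mathbf L$. Every intermediate graph is therefore connected, its value of $\chi$ is at most $3\chi$, and its value of $J$ is at most $3J$. By Proposition 1 and the triangle inequality, the hypothesis of any task moves by at most $48J\sum_i(\alpha_i+\beta_i)\le\epsilon$. □

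For any ground truth, the root mean square test errors of $h$ and $h'$ thus differ by at most $\epsilon$, even if the task is chosen after inspecting $G'$. Concentrating $\pi$ on one vertex gives a statement about random walks.

**Corollary 1.** *Let $\pi$ be the point mass at $v$, and let $G'$ be as in Theorem 2. For every nonempty $S\subseteq V$, the distributions of the first vertex of $S$ visited by the random walks from $v$ on $G$ and on $G'$ are within $\epsilon$ in $\ell_1$.*

*Proof.* For hard labels on $S$, this distance equals $\sup_y|h'_v-h_v|$. □

The next corollary concerns the exact algorithm analyzed by Cortes *et al.* (2010).

**Corollary 2.** *Let $\pi$ be uniform, and let $G'$ be as in Theorem 2. Let $h_0$ and $h_0'$ solve (1) on $G$ and $G'$ under the constraint $\mathbf 1^\top f=0$. Then $\frac1n\|h_0'-h_0\|_1\le6\epsilon$ for every task.*

*Proof.* Let $\mathbf B=\mathbf L+\mathbf C$ and $z=\mathbf B^{-1}\mathbf 1\ge0$, and define $z'$ likewise. Then $h_0=h-(\mathbf 1^\top h)\,z/\|z\|_1$.

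For a sign vector $\sigma$, the nonnegativity of $\mathbf B^{-1}$ gives $\mathcal E(\mathbf B^{-1}\sigma)\le\sigma^\top\mathbf B^{-1}\sigma\le\|z\|_1$. The spectral guarantee gives $\mathcal E(z')\le2\|z'\|_1\le4\|z\|_1$. Since $z'-z=-\mathbf B^{-1}\mathbf\Delta z'$, we obtain $\|z'-z\|_1\le2\epsilon\|z\|_1$. The vectors $z/\|z\|_1$ and $z'/\|z'\|_1$ are therefore within $4\epsilon$ in $\ell_1$. Hence
$$\|h_0'-h_0\|_1\le2\|h'-h\|_1+4\epsilon|\mathbf 1^\top h|\le6\epsilon n .\qquad\square$$

## 4 Lower Bounds

The Hamming graph on $\{1,\dots,k\}^d$ joins two words by an edge of unit weight when they differ in exactly one coordinate. It has $n=k^d$ vertices and $nd(k-1)/2$ edges.

**Proposition 4.** *Let $p\ge1$ and $k\ge2$. In each of the following cases, some task with hard labels has $\|h'-h\|_{L^p(\pi)}\ge k^{-1/p}$.*

1. *$G$ is the Hamming graph, $\pi$ is uniform, and $G'$ is a connected reweighted subgraph with at most half of the edges.*
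2. *$G$ is complete with unit weights, $\pi$ is uniform on $k$ vertices, and $G'$ is any connected weighted graph on $V$ with at most $k(n-1)/4$ edges.*

*Proof.* In the first case, the $dk$ sets $\{x:x_i=j\}$ define cuts of equal size, and every edge lies in exactly two of them. So $G'$ retains at most half of the edges leaving one such set $U$. In the second case, one of the $k$ test vertices retains at most half of its edges, and we let $U$ consist of that vertex.

In both cases $\pi(U)=1/k$. Every vertex of $S=V\setminus U$ has exactly one edge to $U$, and all vertices of $U$ have equally many edges to $S$. Label a vertex of $S$ by $+1$ if its edge to $U$ is retained, and by $-1$ otherwise. Then $h'=1$ on $U$. Summing the equations $(\mathbf Lh)_a=0$ over $a\in U$ shows that the mean of $h$ on $U$ equals the mean label, which is at most zero. Jensen's inequality completes the proof. □

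Taking $p=2$ and $k=\lceil\epsilon^{-2}\rceil-1$ in the first case shows that
$$\Omega\Big(\frac{n\log n}{\epsilon^2\log(1/\epsilon)}\Big)$$
edges can be necessary in Theorem 2. For constant $\epsilon$ this exceeds the $O(n)$ edges of Batson *et al.* (2012). Preserving all hypotheses therefore requires asymptotically more edges than preserving the quadratic form.

For fixed $p\ge2$, we also have $\|h'-h\|_{L^p(\pi)}^p\le2^{p-2}\|h'-h\|_\pi^2$. Combining this with Theorem 2 and the second case determines the worst-case number of edges needed for error $\epsilon$ in $L^p(\pi)$. For polynomially bounded weight ratios it is
$$n\cdot\min\{n,\epsilon^{-p}\},$$
up to factors polylogarithmic in $n$. The second case with $k=n$ also shows that accuracy at every vertex for every task requires $\Omega(n^2)$ edges, so a test distribution is needed in the statement.

## 5 Conclusion

We determined, up to logarithmic factors, how much of a similarity graph must be kept to reproduce Laplacian regularization for all training data. The change in the hypothesis is controlled by the spectral error together with the error in the currents entering low level sets. One system of edge scores of total mass $O(n\log n)$ controls both.

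Three questions remain. The powers of the logarithm in our upper and lower bounds differ. We do not know whether the dependence on $\log\chi$ is necessary. Finally, our scores come from a semidefinite program, and their use on very large graphs would require a much faster way to compute them.

## A Probabilistic Inequalities

We use the following published results, in which the $\xi_e$ are independent uniform signs.

**(F1)** If $\gamma$ is a standard Gaussian vector and $f$ is $D$-Lipschitz, then $\mathbb Ee^{\theta(f(\gamma)-\mathbb Ef(\gamma))}\le e^{\theta^2D^2/2}$ for all real $\theta$ (Boucheron *et al.*, 2013, Theorem 5.5).

**(F2)** Let $\mathbf A_e$ be symmetric $n\times n$ matrices with $\|\sum_e\mathbf A_e^2\|_2\le v$, and let $\mathbf Z=\sum_e\xi_e\mathbf A_e$. Then $\mathbb E\|\mathbf Z\|_2\le\sqrt{2v\ln(2n)}$, and $\Pr[\|\mathbf Z\|_2\ge x]\le2ne^{-x^2/(2v)}$ for $x\ge0$ (Tropp, 2015, Theorem 4.1.1).

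**(F3)** If $f$ is convex and $D$-Lipschitz, then $\Pr[f(\xi)>\mathbb Ef(\xi)+x]\le e^{-x^2/(8D^2)}$ for $x>0$ (Boucheron *et al.*, 2013, Theorem 6.10, rescaled to $[-1,1]$).

The following lemma is also standard.

**Lemma 2.** *Suppose that $\mathbb Ee^{\theta X}\le e^{\theta^2v/2}$ for all $\theta\ge0$, and let $\mathcal A$ be an event of probability $1/n$. Then $\mathbb E[X\mid\mathcal A]\le\sqrt{2v\ln n}$.*

*Proof.* By Jensen's inequality, $\theta\,\mathbb E[X\mid\mathcal A]\le\ln\mathbb E[e^{\theta X}\mid\mathcal A]\le\ln n+\theta^2v/2$. Optimize over $\theta$. □

## References

A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan. Singular value approximation and sparsifying random walks on directed graphs. In *FOCS*, 2023.

E. Anand. Optimal-size directed singular-value sparsifiers in nearly linear time. arXiv:2611.14342, 2026.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

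J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

M. Belkin, I. Matveeva, and P. Niyogi. Regularization and semi-supervised learning on large graphs. In *COLT*, 2004.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

X. Cabré. Elliptic PDE's in probability and geometry: symmetry and regularity of solutions. *Discrete and Continuous Dynamical Systems*, 20, 2008.

D. Calandriello, A. Lazaric, M. Valko, and I. Koutis. Incremental spectral sparsification for large-scale graph-based semi-supervised learning. arXiv:1601.05675, 2016.

D. Calandriello, I. Koutis, A. Lazaric, and M. Valko. Improved large-scale graph learning through ridge spectral sparsification. In *ICML*, 2018.

M. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

C. Cortes, M. Mohri, and A. Talwalkar. On the impact of kernel approximation on learning accuracy. In *AISTATS*, 2010.

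S. Guha. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.

L. Levine and Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 30, 2009.

D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63, 1978.

V. Sadhanala, Y.-X. Wang, and R. Tibshirani. Graph sparsification approaches for Laplacian smoothing. In *AISTATS*, 2016.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

D. Spielman and N. Srivastava. Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40, 2011.

M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108, 1990.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

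X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, 2003.
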